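# Learning Two-layer Neural Networks when a Fraction of the Inputs is Gaussian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ge, Kuditipudi, Li and Wang smooth an input distribution $\mathcal D$ by mixing in a Gaussian with random covariance:
$$\mathcal D'=(1-\lambda)\mathcal D+\lambda\,\mathcal N(0,QQ^\top).$$
We ask whether a learner who knows neither $\mathcal D$ nor $Q$ can take this mixture apart, and show that it can. For every $\mathcal D$, a $\mathrm{poly}(d,1/\lambda)$-time algorithm lists subsets of the data, one of which is exactly the set of Gaussian samples. So every algorithm for Gaussian inputs can be run in this model. In particular, non-degenerate two-layer networks can be learned from a single output, without symmetry.

We also determine how random $Q$ must be. A perturbation of $Q=I$ of spectral norm $d^{-1/2+\kappa}$ suffices, and under the LPN assumption $d^{-1/2-\kappa}$ does not. For $Q=I$, non-degenerate two-layer networks are hard to learn under the CLWE assumption, even if $\lambda=1-o(1)$ and all labels come from the network.

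## 1 Introduction

Most provable algorithms for neural networks need Gaussian inputs. Ge, Kuditipudi, Li and Wang [GKLW19] need only symmetric inputs, provided that the network has as many outputs as hidden units and that their *distinguishing matrix* has full rank. To justify the rank condition, they introduce the $(Q,\lambda)$-perturbation. An adversary chooses $\mathcal D$, nature draws a Gaussian matrix $Q$, and a $\lambda$ fraction of the inputs then comes from $\mathcal N(0,QQ^\top)$.

In that paper the perturbation serves only to bound one singular value. We study it as a model of learning:

> Is learning under a $(Q,\lambda)$-perturbation any harder than learning from Gaussian inputs? Does it matter that $Q$ is random?

A Gaussian algorithm cannot simply be run on the mixture, since the other inputs can overwhelm every moment that it uses. Nor are the Gaussian inputs easy to recognize. They may be one in $d^{100}$, and $\mathcal D$ may consist of Gaussians that look just like them.

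### 1.1 Our Results

Let $H$ be a $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries. Up to scaling, [GKLW19] take $Q=H$.

**Theorem 1 (informal).** *Let $\mathcal D$ be arbitrary and $Q=H$. Given $N$ samples, and access to more, a $\mathrm{poly}(d,N,1/\lambda)$-time algorithm lists subsets of them, one of which is exactly the set of Gaussian samples. This holds for $N/\lambda$ up to $e^{\Omega(d)}$.*

*For $N/\lambda$ up to $\exp(d^{\Omega(\kappa)})$, the same holds for $Q=I+\rho H$ with $\rho\ge d^{-1/2+\kappa}$. It also holds for $Q=Q_0+\rho H$ with any unknown $\|Q_0\|\le1$, if $\rho\ge d^{-1/4+\kappa}$.*

The separation is exact and ignores the labels. The algorithm that is run afterwards therefore needs no robustness at all.

**Theorem 2 (informal).** *Under these perturbations, a non-degenerate two-layer network with one output can be learned to error $\epsilon$ in time $\mathrm{poly}(d,1/\lambda,1/\epsilon)$, for any $\mathcal D$ with bounded fourth moments.*

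The exponent $1/2$ is the threshold for transferring all Gaussian algorithms.

**Theorem 3 (informal).** *Assume LPN, and let $Q=I+\rho H$ with $\rho\le d^{-1/2-\kappa}$. Some class is easy to learn from the Gaussian component but hard to learn from the mixture, even for $\lambda=0.99$.*

If $Q$ is not random at all, two-layer networks themselves become hard.

**Theorem 4 (informal).** *Assume CLWE, and let $Q=I$. Non-degenerate two-layer networks with one output, no biases and Gaussian label noise cannot be learned in polynomial time, even if $\mathcal D$ is symmetric and $\lambda=1-o(1)$.*

Thus a $d^{-100}$ fraction of randomly shaped Gaussian inputs is enough for learning, while a $1-o(1)$ fraction of standard Gaussian inputs is not.

Section 2 defines the model, Section 3 gives the algorithms, and Section 4 states the lower bounds. The remaining proofs are in the appendix.

### 1.2 Related Work

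**Gaussian inputs.** Non-degenerate networks can be learned by tensor methods [BJW19, ATV21]. Positive networks of any width can now be learned in polynomial time [DDWZ26, Zhe26]. Theorem 1 makes such algorithms available on the Gaussian component of $\mathcal D'$. The only earlier guarantee that we know for this perturbation is that of [GKLW19], which needs symmetry and $k$ outputs for $k\le d/7$ hidden units.

**Smoothed and semi-random inputs.** Daniely, Srebro and Vardi [DSV23] prove hardness when noise is added to every input and the output unit has an activation. Larsen, Pabbaraju and Shetty [LPS26] show that correctly labelled adversarial data can hurt statistically. Theorem 4 shows that such data can hurt computationally.

**List decoding and mixtures.** List-decodable estimators approximate the parameters of a Gaussian that makes up a $\lambda$ fraction of the data [CSV17, DKS18, KSS18]. For covariances, [DKLPP23] obtain relative Frobenius error $\mathrm{poly}(1/\lambda)$ in polynomial time, and [IK22] obtain stronger guarantees in time $d^{\mathrm{poly}(1/\lambda)}$. In that worst-case model exact separation is impossible. Algorithms for smoothed mixtures [GHK15, BESV24] allow smaller perturbations than ours, but need every component to be Gaussian.

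Our Algorithm 2 adapts the difference-of-pairs filter of [DKKPP22]. We replace differences by cube roots of unity, which cancel an unknown covariance as well as an unknown mean. Clustering with a seed sample and Hermite tests also appears in [LL22].

**Lattice hardness.** Li, Zadik and Zampetakis [LZZ24] use a triangle wave to prove hardness under Gaussian inputs. Their networks have biases and a rank-one weight matrix. We start from the same wave, but our networks are easy under Gaussian inputs, so the added data must create the hardness. Combining different periods by rejection sampling appears in [DKMR22].

## 2 Preliminaries

### 2.1 Input and Network Model

An adversary chooses a distribution $\mathcal D$ on $\mathbb R^d$, a mean $\mu$, a matrix $Q_0$ with $\|Q_0\|\le1$, and the target function. Then $H$ is drawn independently. For $\rho\in[0,1]$, set
$$Q=Q_0+\rho H,\qquad \Sigma=QQ^\top,\qquad \mathcal G=\mathcal N(\mu,\Sigma),\qquad \mathcal D'=(1-\lambda)\mathcal D+\lambda\mathcal G .$$
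The learner knows $\lambda$ and receives independent samples from $\mathcal D'$. A sample is *Gaussian* if it was drawn from $\mathcal G$, and an *outlier* otherwise. An algorithm *separates* $N$ given samples if it outputs a list of subsets, one of which consists of exactly the Gaussian ones. It may draw further samples.

Labels of a network have the form
$$y=f(x)+\xi,\qquad f(x)=\sum_{i=1}^k a_i\sigma(w_i^\top x).$$
Here $\sigma$ is the ReLU, $k\le d$, the $w_i$ are unit vectors forming the rows of $W$, and $\xi$ is independent noise of mean zero. The network is *$R$-regular* if $\sigma_{\min}(W)\ge1/R$, $1/R\le|a_i|\le R$ and $\mathbb E\xi^2\le R^2$.

### 2.2 Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The normalized Hermite polynomials are $h_\ell=He_\ell/\sqrt{\ell!}$. The letters $c,C$ denote positive absolute constants, and $d$ is sufficiently large. "Negligible" means smaller than every inverse polynomial. We count real arithmetic operations.

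### 2.3 Hardness Assumptions

**LPN.** For a random $S\in\mathbb F_2^n$, polynomially many samples $(b,\langle S,b\rangle+e)$, with $b$ uniform and $e\sim\mathrm{Bernoulli}(1/200)$, are computationally indistinguishable from uniform. This implies that pseudorandom functions exist [BFKL93, GGM86].

**CLWE.** Let $\beta$ be any inverse polynomial in $n$, and let $w\in\mathbb R^n$ be a random unit vector. A *planted* sample is $(g,\ n\,w^\top g+e \bmod 2\pi)$, with $g\sim\mathcal N(0,I_n)$ and $e\sim\mathcal N(0,\beta^2)$. In a *null* sample the second entry is uniform and independent. The assumption is that polynomial-size circuits cannot distinguish polynomially many planted samples from null ones. There is a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors [BRST21].

## 3 Our Algorithm

### 3.1 Warm-up: A Fully Random Covariance

First let $Q=H$ and $\mu=0$. The ratio $x^\top\Sigma x/|x|^2$ is close to $1$ for an outlier, because $\mathcal D$ was chosen before $H$. For a Gaussian sample it is close to $2$. So it is enough to estimate $\Sigma$.

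Suppose that we hold one Gaussian sample $g$, and give each sample $x$ the signed weight $h_\ell(g^\top x/\sqrt d)$. The weights of nearly orthogonal outliers are nearly uncorrelated, so they cancel.

**Lemma 1.** *If $(t,t')$ is a centered Gaussian pair whose covariance differs from $I_2$ by at most $\theta$ in each entry, then $|\mathbb E\,h_\ell(t)h_\ell(t')|\le(2\theta)^\ell$.*

The weights of the Gaussian samples do not cancel.

**Lemma 2.** *Fix $g$ and $\Sigma$ with $V=g^\top\Sigma g/d>1$. Let $\ell\ge2$ be even, $x\sim\mathcal N(0,\Sigma)$ and $t=g^\top x/\sqrt d$. Then*
$$\mathbb E\,h_\ell(t)=\alpha:=\frac{(\ell-1)!!\,(V-1)^{\ell/2}}{\sqrt{\ell!}},\qquad \mathbb E\,[h_\ell(t)xx^\top]=\alpha S,\qquad S:=\Sigma+\frac{\ell\,\Sigma gg^\top\Sigma}{(V-1)d}.$$

**Algorithm 1.** Let $\ell$ be the least even integer that is at least $8\log_2(d/(\lambda\delta))$, and let $m=300^\ell$.

1. Scan $m$ fresh samples. Keep $x$ if $\big||x|^2-d\big|\le d/32$ and $|x^\top x'|\le d/32$ for every $x'$ kept earlier.
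2. Draw $\lceil\lambda^{-1}\ln(4/\delta)\rceil$ fresh seeds. Perform Steps 3 and 4 for each seed, skipping it if a denominator vanishes.
3. Rescale the seed to an independent $\chi_d$-distributed length, and call the result $g$. Summing over the kept samples, compute
$$\hat S=\frac{\sum_x h_\ell(g^\top x/\sqrt d)\,xx^\top}{\sum_x h_\ell(g^\top x/\sqrt d)},\qquad \hat\Sigma=\hat S-\frac{\hat Sgg^\top\hat S}{g^\top\hat Sg}.$$
4. Add to the list the set of given samples with $x^\top\hat\Sigma x>1.5|x|^2$.

**Theorem 5.** *Let $Q=H$, $\mu=0$ and $N/(\lambda\delta)\le e^{cd}$. For every $\mathcal D$, Algorithm 1 runs in time $\mathrm{poly}(d,N,1/\lambda,1/\delta)$ and separates $N$ samples with probability at least $1-\delta$ over $H$, the samples and its own coins.*

The proof is in Appendix A.1.

### 3.2 Small Perturbations of an Unknown Gaussian

For small $\rho$, one inner product says very little. We use triples instead. Let $\zeta=e^{2\pi\mathrm i/3}$, and for samples $x,a,b$ put
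$$z=x+\zeta a+\zeta^2b,\qquad \phi(z)=z^{\otimes2\ell}.$$
If all three samples are Gaussian, then both $\mathbb Ez$ and $\mathbb Ezz^\top$ vanish. This gives a moment bound that does not depend on the dimension.

**Lemma 3.** *If $\|Q\|\le4$ and $x,a,b\sim\mathcal G$ are independent, then $\|\mathbb E\,\phi(z)\phi(z)^*\|\le\Gamma:=(96\ell)^{2\ell}$.*

If $x$ is an outlier, the cancellation fails in a direction that is the same for all outliers. Define
$$T=HH^\top-I+Q_0H^\top+HQ_0^\top,\qquad s=\rho^2\sqrt d+\frac{\rho\|Q_0\|_F^2}{\sqrt d}.$$
Always $\rho^2\sqrt d\le s\le2\sqrt d$. For $Q_0=I$ we have $s\ge\rho\sqrt d$.

**Lemma 4.** *Fix any $x$. Draw $H$, and then independent $a,b\sim\mathcal G$. With probability at least $1-Ce^{-cs}$, either $|z|>24\sqrt d$ or $|z^\top Tz|\ge s\|T\|_F/56>0$.*

A spectral filter can therefore discard such triples without knowing $T$.

**Algorithm 2.** Let
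$$\eta=\frac{\delta\lambda^2}{32N},\qquad \ell=\Big\lceil\frac{4\ln(1/\eta)}{\kappa\ln d}\Big\rceil,\qquad m=\big\lceil(576d)^{4\ell}/\eta\big\rceil .$$

1. Shuffle the $N$ given samples with $m-N$ fresh ones, obtaining $x_1,\dots,x_m$. Draw $m$ fresh pairs $(a_j,b_j)$, called *anchors*.
2. Let $z_{ij}=x_i+\zeta a_j+\zeta^2b_j$ and $\phi_{ij}=\phi(z_{ij})$. Set $p_{ij}=1$ if $|z_{ij}|\le24\sqrt d$, and $p_{ij}=0$ otherwise.
3. While $\|m^{-2}\sum p_{ij}\phi_{ij}\phi_{ij}^*\|>2\Gamma/\eta$, take a top unit eigenvector $u$ and let $q_{ij}=|u^*\phi_{ij}|^2$. Multiply each $p_{ij}$ by $1-q_{ij}/q_{\max}$, where $q_{\max}$ is the largest score of a pair with positive weight.
4. For each $j$, add to the list the set of given samples $x_i$ with $p_{ij}\ge1/2$.

**Theorem 6.** *Fix $\kappa>0$. Suppose that $s\ge d^\kappa$ and $\ln(N/(\lambda\delta))\le d^{\kappa/2}$. For all $\mathcal D,\mu,Q_0$, Algorithm 2 runs in time $(dN/(\lambda\delta))^{O(1/\kappa)}$ and separates $N$ samples with probability at least $1-\delta$.*

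*Proof.* Each iteration sets some weight to zero, so there are at most $m^2$ iterations. The running time follows from $d^\ell\le d\,\eta^{-4/\kappa}$. For large $d$ we also have $\ell\le d^{\kappa/2}$ and $\ln m=o(s)$.

Call an anchor *good* if both its samples are Gaussian. For a good anchor $j$, call $(i,j)$ *pure* if $x_i$ is Gaussian, and *mixed* otherwise. We use three events.

(a) We have $\|H\|\le3$, every Gaussian sample is within $8\sqrt d$ of $\mu$, and Lemma 4 holds for all mixed pairs. This fails with probability at most $Cm^2e^{-cs}\le\delta/4$. On this event all pure pairs start with weight one.

(b) There are at least $\lambda^2m/2$ good anchors. By Chebyshev's inequality this fails with probability at most $4/(\lambda^2m)\le\delta/8$.

(c) Let $X_{ij}=\phi_{ij}\phi_{ij}^*$ if $(i,j)$ is pure and $|z_{ij}|\le24\sqrt d$, and let $X_{ij}=0$ otherwise. The event is $\|m^{-2}\sum X_{ij}\|\le2\Gamma$.

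To bound the failure probability of (c), condition on $H$ with $\|H\|\le3$. Lemma 3 gives $\|\mathbb EX_{ij}\|\le\Gamma$. Terms with different $i$ and different $j$ are independent, and $\|X_{ij}\|_F\le(576d)^{2\ell}$. So the average has Frobenius variance at most $2(576d)^{4\ell}/m\le2\eta$, and (c) fails with probability at most $2\eta$.

Assume all three events. An iteration removes total weight more than $2\Gamma m^2/(\eta q_{\max})$. By (c), at most $2\Gamma m^2/q_{\max}$ of this is pure. Hence the pure pairs lose weight at most $\eta m^2$ altogether.

At termination, test the matrix of Step 3 against the unit vector $T^{\otimes\ell}/\|T\|_F^\ell$. By (a), every mixed pair of positive weight has score at least $(s/56)^{2\ell}$. So the mixed pairs have total weight at most
$$\frac{2m^2}{\eta}\Big(\frac{56\cdot96\,\ell}{s}\Big)^{2\ell}\le\frac{m^2}{\eta}\,d^{-\kappa\ell/2}\le\eta m^2 .$$

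At most $4\eta m^2$ pure or mixed pairs therefore end on the wrong side of $1/2$. By (b), some good anchor misclassifies at most $8\eta m/\lambda^2$ of the $x_i$. The positions of the given samples are uniform and independent of the shuffled sequence. So this anchor misclassifies one of them with probability at most $8\eta N/\lambda^2=\delta/4$. ∎

### 3.3 Guarantees for Learning

**Corollary 1.** *Let $\mathsf A$ be any algorithm that uses $N_0$ labelled samples from $\mathcal G$. Suppose that Theorem 5 or 6 applies with $N=\lceil8N_0/(\lambda\delta)\rceil$. Using samples from $\mathcal D'$, and with polynomial overhead, we can compute a list that contains the output of $\mathsf A$ on $N_0$ independent samples from $\mathcal G$, except with probability $2\delta$. The outliers may have arbitrary labels.*

*Proof.* With probability at least $1-\delta$, there are $N_0$ Gaussian samples among the $N$. Run $\mathsf A$, within its time bound, on the first $N_0$ members of each listed set. ∎

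When all labels come from a regular network, validation reduces the list to one hypothesis.

**Theorem 7.** *Let $\mu=0$ and $\mathbb E_{\mathcal D}|x|^4\le R^4$, and let the labels come from an $R$-regular network. Suppose that either*

- *$Q=H$ and $R/(\lambda\epsilon)\le e^{cd}$, or*
- *$s\ge d^\kappa$ for a fixed $\kappa>0$, and $\ln(R/(\lambda\epsilon))\le d^{\kappa/3}$.*

*Then an algorithm running in time $\mathrm{poly}(d,R,1/\lambda,1/\epsilon)$ finds, with probability at least $0.9$, a two-layer network $h$ with $\mathbb E_{\mathcal D'}(h-f)^2\le\epsilon$.*

The proof is in Appendix A.3.

## 4 Lower Bounds

In this section $Q_0=I$ and $\mu=0$.

**Theorem 8.** *Assume LPN. Fix $\kappa>0$, and let $\rho\le d^{-1/2-\kappa}$ and $\lambda=0.99$. There is a class of efficiently computable Boolean functions $f$, with distributions $\mathcal D_f$ independent of $H$, such that:*

1. *The class can be learned to error $0.01$ in polynomial time from samples of $\mathcal G$.*
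2. *Given correctly labelled samples of $\mathcal D'$, no polynomial-time algorithm outputs, with probability $2/3$, a list containing a hypothesis of error at most $0.1$ under $\mathcal G$.*

At this scale the density of $\mathcal G$ is close to that of $\mathcal N(0,I)$. Outliers that look like $\mathcal N(0,I)$ can then imitate label noise. The proof is in Appendix B.

**Theorem 9.** *Assume CLWE, and let $Q=I$ and $\lambda=1-d^{-1/11}$. There is a family of $d^6$-regular networks $f_w$, with Gaussian noise of variance $\mathrm{polylog}(d)$, and of symmetric distributions $\mathcal D_w$, such that no polynomial-time algorithm finds, for every $w$ and with probability $2/3$, an efficiently computable $h$ with $\mathbb E_{\mathcal D'}(h-f_w)^2\le1$. The density of $\mathcal D_w$ is at most twice that of $\mathcal N(0,I)$.*

By Theorem 7, the same networks and distributions become learnable if $Q=I$ is replaced by $I+d^{-0.49}H$.

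The network is a sum of fast triangle waves in a secret direction, plus small terms that make $W$ full rank. Under Gaussian inputs the small terms reveal the secret, because they contain low frequencies. The adversary cancels those frequencies by slightly reweighting the phases of one wave. What remains can be generated from CLWE samples. The proof is in Appendix C.

## 5 Conclusion

The $(Q,\lambda)$-perturbation gives a learner, in effect, exact Gaussian samples, and the randomness of $Q$ is what makes this possible. Around the identity, the threshold for this reduction is $\rho=d^{-1/2\pm o(1)}$.

Some questions remain. The class in Theorem 8 is artificial, and we do not know whether two-layer networks are learnable for smaller inverse-polynomial $\rho$. Theorem 9 uses label noise and polynomial condition number, and we do not know whether either is necessary. Finally, our polynomial running times have large exponents.

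## References

- [ATV21] Awasthi, Tang, Vijayaraghavan. Efficient algorithms for learning depth-2 neural networks with general ReLU activations. arXiv:2107.10209.
- [BCMV14] Bhaskara, Charikar, Moitra, Vijayaraghavan. Smoothed analysis of tensor decompositions. STOC 2014.
- [BESV24] Bhaskara, Evert, Srinivas, Vijayaraghavan. New tools for smoothed analysis. STOC 2024.
- [BFKL93] Blum, Furst, Kearns, Lipton. Cryptographic primitives based on hard learning problems. CRYPTO 1993.
- [BJW19] Bakshi, Jayaram, Woodruff. Learning two layer rectified neural networks in polynomial time. arXiv:1811.01885.
- [BRST21] Bruna, Regev, Song, Tang. Continuous LWE. STOC 2021.
- [CSV17] Charikar, Steinhardt, Valiant. Learning from untrusted data. STOC 2017.
- [DDWZ26] Diakonikolas, Diakonikolas, Wang, Zarifis. Learning positive linear combinations of ReLUs in fully polynomial time. arXiv:2610.32940.
- [DKKPP22] Diakonikolas, Kane, Karmalkar, Pensia, Pittas. List-decodable sparse mean estimation via difference-of-pairs filtering. NeurIPS 2022.
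- [DKLPP23] Diakonikolas, Kane, Lee, Pensia, Pittas. A spectral algorithm for list-decodable covariance estimation in relative Frobenius norm. NeurIPS 2023.
- [DKMR22] Diakonikolas, Kane, Manurangsi, Ren. Cryptographic hardness of learning halfspaces with Massart noise. NeurIPS 2022.
- [DKS18] Diakonikolas, Kane, Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. STOC 2018.
- [DSV23] Daniely, Srebro, Vardi. Computational complexity of learning neural networks: smoothness and degeneracy. arXiv:2302.07426.
- [GGM86] Goldreich, Goldwasser, Micali. How to construct random functions. JACM 1986.
- [GHK15] Ge, Huang, Kakade. Learning mixtures of Gaussians in high dimensions. STOC 2015.
- [GKLW19] Ge, Kuditipudi, Li, Wang. Learning two-layer neural networks with symmetric inputs. arXiv:1810.06793.
- [IK22] Ivkov, Kothari. List-decodable covariance estimation. STOC 2022.
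- [KSS18] Kothari, Steinhardt, Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.
- [LL22] Liu, Li. Clustering mixtures with almost optimal separation in polynomial time. STOC 2022.
- [LPS26] Larsen, Pabbaraju, Shetty. Learning with monotone adversarial corruptions. arXiv:2601.02193.
- [LZZ24] Li, Zadik, Zampetakis. On the hardness of learning one hidden layer neural networks. 2024.
- [OD14] O'Donnell. *Analysis of Boolean Functions.* 2014.
- [SST06] Sankar, Spielman, Teng. Smoothed analysis of the condition numbers and growth factors of matrices. SIMAX 2006.
- [Zhe26] Zheng. Polynomial learning of positive ReLU networks under Gaussian inputs. arXiv:2610.25116.

## A Missing Proofs for Section 3

We use the standard facts collected in Appendix D.

### A.1 Fully Random Covariance

**Proof of Lemma 1.** Write the covariance as $I+E$. The Hermite generating function gives
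$$\mathbb E\,e^{at-a^2/2+bt'-b^2/2}=\exp\big(\tfrac12(a,b)E(a,b)^\top\big).$$
The coefficient of $a^\ell b^\ell$ is $\mathbb E[h_\ell(t)h_\ell(t')]/\ell!$. Its absolute value is at most the corresponding coefficient of $e^{\theta(a+b)^2/2}$, which is $(\theta/2)^\ell\binom{2\ell}{\ell}/\ell!\le(2\theta)^\ell/\ell!$. ∎

**Proof of Lemma 2.** The first identity follows from $\mathbb Ee^{at-a^2/2}=e^{(V-1)a^2/2}$. Gaussian integration by parts gives
$$\mathbb E[h_\ell(t)xx^\top]=\mathbb E[h_\ell(t)]\,\Sigma+\mathbb E[h_\ell''(t)]\,\Sigma gg^\top\Sigma/d .$$
Since $He_\ell''=\ell(\ell-1)He_{\ell-2}$, we have $\mathbb Eh_\ell''(t)=\ell\alpha/(V-1)$. ∎

**Proof of Theorem 5.** Below, "typically" means except with probability $Ce^{-c'd}$, for an absolute constant $c'>0$. We use $O((m+N)^2)$ such events. If $c$ is small enough, their total failure probability is at most $\delta/4$.

*The two ratios.* For $x\ne0$ independent of $H$, the ratio $x^\top\Sigma x/|x|^2$ has law $\chi^2_d/d$. Now let $x=Hv$, where $v$ is a unit vector independent of $H$. The component of $H^\top x/|x|$ along $v$ is $|Hv|$. Its other $d-1$ components are independent $\mathcal N(0,1/d)$ variables. So for a Gaussian sample the ratio has law $\chi^2_{2d-1}/d$.

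With probability at least $1-\delta/4$ some seed is Gaussian. Consider the first one. Typically $\|H\|\le3$, $g^\top\Sigma g\ge|g|^2$ and $1.9\le V\le3$. Since $(\ell-1)!!^2/\ell!\ge1/\ell$, we then have $\alpha\ge2^{-\ell}$.

*The kept samples.* Typically, each Gaussian sample passes the norm test and has inner product at most $d/32$ in absolute value with each other sample that passes it. Indeed, given $H$ and that other sample, the inner product is centered Gaussian with variance $O(d)$. So Step 1 keeps all the Gaussian samples, together with the set $J$ that it would keep if run on the outliers alone.

*The outliers cancel.* The set $J$ is independent of $H$ and of the seed. After averaging over $H$, the seed has a uniform direction, so $g\sim\mathcal N(0,I)$ independently of $J$. Apply Lemma 1 with $\theta=1/32$ to distinct members of $J$, and with $\theta=3$ to equal ones. This gives
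$$\mathbb E\Big\|\frac1m\sum_{x\in J}h_\ell(g^\top x/\sqrt d)\,xx^\top\Big\|_F^2\le4d^2\big(16^{-\ell}+6^\ell/m\big)\le8d^2\,16^{-\ell}.$$

*The Gaussian samples concentrate.* Given $H$ and $g$, their contribution to the same normalized sum has mean $\lambda\alpha S$ by Lemma 2. By Cauchy–Schwarz, Fact 1 and Lemma 1, its variance is at most $C18^\ell d^2/m\le Cd^216^{-\ell}$.

Both estimates also hold for the scalar denominator of $\hat S$, whose Gaussian part has mean $\lambda\alpha$. Divide the numerator and denominator by $m\lambda\alpha$. With probability at least $1-\delta/4$, they are then within $Cd\,2^{-\ell}/(\lambda\sqrt\delta)=O(d^{-7})$ of $S$ and $1$.

We have $\|S\|=O(\ell)=O(d)$ and $g^\top Sg\ge|g|^2$. Hence $\hat\Sigma$ is within $O(d^{-4})$, in spectral norm, of
$$S-\frac{Sgg^\top S}{g^\top Sg}=\Sigma-\frac{\Sigma gg^\top\Sigma}{g^\top\Sigma g}.$$

*Classification.* A given outlier typically satisfies $x^\top\hat\Sigma x\le1.1|x|^2$. For a given Gaussian sample, $x^\top\Sigma g/\sqrt{g^\top\Sigma g}$ is conditionally centered Gaussian with variance at most $81$. Its square is typically below $0.1|x|^2$, and so $x^\top\hat\Sigma x\ge1.8|x|^2>0$. ∎

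### A.2 Small Perturbations

**Proof of Lemma 3.** Since $1+\zeta+\zeta^2=1+\zeta^2+\zeta^4=0$, we have $\mathbb Ez=0$, $\mathbb Ezz^\top=0$ and $\mathbb Ezz^*=3\Sigma$. In Wick's formula, only the $(2\ell)!$ pairings that match each $z$ with a $\bar z$ survive. Each contributes $(3\Sigma)^{\otimes2\ell}$ times a permutation of the tensor factors. The norm is at most $(2\ell)!\,48^{2\ell}\le\Gamma$. ∎

**Proof of Lemma 4.** Let $v=x-\mu$ and $v'=\zeta(a-\mu)+\zeta^2(b-\mu)$, so that $z=v+v'$. Except with probability $3e^{-d/2}$, we have $\|H\|\le3$ and $|v'|\le16\sqrt d$. Then also $\|T\|\le14$. If $|v|>40\sqrt d$, we get $|z|>24\sqrt d$. So assume $|v|\le40\sqrt d$. We make three estimates.

First, write $T_1=HH^\top-I$ and $T_2=Q_0H^\top+HQ_0^\top$. Then $\Sigma=Q_0Q_0^\top+\rho^2I+\rho^2T_1+\rho T_2$. Both $T_i$ have mean zero, and $\mathbb E\langle T_1,T_2\rangle=0$ by parity. Therefore
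$$\mathbb E\langle T,\Sigma\rangle=\rho^2(d+1)+2\rho(1+1/d)\|Q_0\|_F^2\ge s\sqrt d .$$
The gradient of $\langle T,\Sigma\rangle$ in $H$ has squared Frobenius norm at most $Cd(1+\|H\|)^6$. The entries of $H$ have variance $1/d$, so the Gaussian Poincaré inequality bounds the variance of this quartic by $C$.

Second, $H^\top v\sim\mathcal N(0,|v|^2I/d)$. So the quadratic $v^\top Tv$ has mean zero and variance at most $6|v|^4/d=O(d)$.

Third, condition on $H$ with $\|H\|\le3$. Then $\mathbb Ev'v'^\top=-\Sigma$. So $z^\top Tz$ is a quadratic in $(a,b)$ with mean $v^\top Tv-\langle T,\Sigma\rangle$ and variance $O(d)$.

By Fact 1 and $s\le2\sqrt d$, each of these three quantities is within $s\sqrt d/4$ of its mean, except with probability $Ce^{-cs}$. Then $|z^\top Tz|\ge s\sqrt d/4$, while $\|T\|_F\le14\sqrt d$. ∎

### A.3 Proof of Theorem 7

We recall the tensor algorithm for standard Gaussian inputs (see [ATV21]). For the fourth Hermite tensor,
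$$\mathbb E[y\,He_4(x)]=-(2\pi)^{-1/2}\sum_ia_iw_i^{\otimes4}.$$
Fact 4 recovers the $a_i$ and $\pm w_i$ from an empirical estimate of this tensor. The signs are not needed, because
$$f(x)=\tfrac12\sum_ia_i|w_i^\top x|+v^\top x,\qquad v=\mathbb E[yx].$$
So $N_1=\mathrm{poly}(d,R,1/\epsilon')$ samples give a network $h$ with $|h(x)-f(x)|\le\epsilon'|x|$ for all $x$.

For samples from $\mathcal G$, first compute the empirical covariance $\tilde\Sigma$ from $Cd^2N_1^2$ of them. With probability $0.99$, a further $N_1$ inputs, multiplied by $\tilde\Sigma^{-1/2}$, are jointly within total variation $0.01$ of standard Gaussians.

Since $\rho\ge1/(2\sqrt d)$, Fact 3 gives $\sigma_{\min}(Q)\ge1/\mathrm{poly}(d)$ with probability $0.99$. So the transformed network is $\mathrm{poly}(d,R)$-regular, and we choose $N_1$ accordingly. With $\epsilon'$ a small enough inverse polynomial, transforming back gives a network $h$ with polynomially bounded weights and $\mathbb E_{\mathcal D'}(h-f)^2\le\epsilon/2$.

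Apply Corollary 1 with $\delta=0.01$ to this procedure, and discard candidates that exceed the weight bound. For each remaining $h$, the variable $(y-h(x))^2-y^2$ has polynomially bounded variance. By Chebyshev's inequality and a union bound, polynomially many fresh samples estimate all these means within $\epsilon/4$. Output the candidate with the smallest estimate. ∎

## B Hardness for Small Perturbations

**Proof of Theorem 8.** Let $d=2n$, and encode the signs of $x$ as $(b,b')\in\mathbb F_2^n\times\mathbb F_2^n$. Take a random $S\in\mathbb F_2^n$ and a pseudorandom function $F:\mathbb F_2^n\to\mathbb F_2^n$. Define
$$f(x)=\langle S,b\rangle+\mathbb 1\{b'=F(b)\}\pmod2 .$$
Let $\mathcal D_f$ be $\mathcal N(0,I)$ conditioned on $b'=F(b)$.

Let $\psi$ be the density of $\mathcal G$ relative to $\mathcal N(0,I)$. When $\|H\|\le3$, we have $\|\Sigma-I\|_F\le7d^{-\kappa}$. So $\ln\psi$ is a quadratic polynomial with $L^2$ norm $O(d^{-\kappa})$ under either Gaussian. By Fact 1, $1/2\le\psi\le2$ outside a set of negligible mass under both.

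In particular, the event $b'=F(b)$ has negligible mass under $\mathcal G$. Finding a parity consistent with $O(n)$ samples therefore proves Part 1.

Suppose that a learner violates Part 2. Consider the test that runs it and accepts if some listed hypothesis has error at most $0.2$ on $n$ fresh samples. On the true data it accepts with probability at least $0.6$.

Replace $F$ by a random function, which changes the acceptance probability negligibly. Up to a negligible error, the data now has the following law. With probability $0.99$, $x\sim\mathcal G$ and the label is $\langle S,b\rangle$. Otherwise $x\sim\mathcal N(0,I)$ and the label is flipped.

We can generate this law from LPN samples. Draw $H$ once. Extend each $b$ to a standard Gaussian $x$, and accept it with probability $\min\{1,(0.99\psi(x)+0.01)/2\}$. Then add independent noise to the label, raising its flip probability to
$$\frac{0.01}{0.99\psi(x)+0.01}.$$
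This is possible because the number lies in $[1/200,1/2]$ whenever $1/2\le\psi\le2$.

If the supplied labels are uniform, every hypothesis has error $1/2$, and the test accepts with negligible probability. This contradicts LPN. ∎

## C Hardness without Perturbation

### C.1 The Network

Let
$$B=\lceil\ln n\rceil,\qquad K=2Bn^{20},\qquad \nu=n^{-97},\qquad \tau=B^4 .$$
The notation $\tilde O$ hides powers of $B$. An input consists of vectors $x_j\in\mathbb R^n$ and scalars $u_j,z_{ji}$, for $1\le j\le B$ and $|i|\le K$. Thus $n^{20}\le d\le\tilde O(n^{20})$.

For a unit vector $w\in\mathbb R^n$, put $t_j=w^\top x_j$. Let $a_i=2(-1)^i$ for $|i|<K$, and $a_{\pm K}=1$. Define
$$f_w=\sum_{j,i}a_i\,\sigma(n^3t_j-iu_j+\nu z_{ji}),\qquad \xi\sim\mathcal N(0,\tau^2).$$
Each neuron has its own coordinate $z_{ji}$, so the weight matrix has least singular value at least $\nu$. Its rows have norms in $[n^3,2K]$. After normalizing them, the network is $d^6$-regular.

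Since $\sum a_i=\sum ia_i=0$, we have
$$f_w=\sum_jF_j(t_j)+\frac\nu2\sum_{j,i}a_iz_{ji},\qquad F_j(t)=\frac12\sum_ia_i|n^3t-iu_j+\nu z_{ji}|.$$
The linear term does not involve $w$. We write $y'$ for the label minus this term.

Let $\Lambda=\mathrm{dist}(\cdot,2\mathbb Z)$ be the triangle wave. Comparing slopes shows that setting $\nu=0$ turns $F_j$ into
$$F_j^0(t)=|u_j|\,\Lambda(n^3t/u_j)\,\mathbb 1\{n^3|t|\le K|u_j|\}.$$

Call $(u,z)$ *typical* if all its entries are at most $B$ in absolute value and $\max_j|u_j|\ge1/B$. This fails with negligible Gaussian probability. Fix a typical $(u,z)$. Call $j$ *long* if $|u_j|\ge n^{-17}$; then the indicator above equals one for $|t|\le2B$.

Let $\chi$ be the even trapezoid that equals one on $[-B,B]$ and vanishes outside $[-2B,2B]$. Define
$$F_0(t)=\sum_{j\text{ long}}|u_j|\,\Lambda(n^3t_j/u_j),$$
$$\Delta(t)=\sum_j\chi(t_j)\,(F_j-F_j^0)(t_j)+\sum_{j\text{ not long}}\chi(t_j)\,F_j^0(t_j).$$
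Then $\sum_jF_j=F_0+\Delta$ on $[-B,B]^B$.

### C.2 Cancelling the Low Frequencies

Let $\mathcal A$ consist of the real functions $h(t)=\int e^{\mathrm i\omega^\top t}\,d\hat h(\omega)$ on $\mathbb R^B$ for which
$$\|h\|_*=\int(1+|\omega|/n^{20})^{1/4}\,d|\hat h|(\omega)<\infty .$$
The weight is submultiplicative, so $\mathcal A$ is a Banach algebra. Also $\|h\|_\infty\le\|h\|_*$.

**Lemma 5.** *For a long $j$ and a polynomial $p$,*
$$\|p(\Lambda(n^3t_j/u_j))\|_*\le C\max_{[0,1]}(|p|+|p'|).$$
*Moreover, $\|F_0\|_*\le CB^2$ and $\|\Delta\|_*=\tilde O(n^{-2})$.*

*Proof.* If $c_l$ are the Fourier coefficients of $p\circ\Lambda$, the first norm is at most $\sum_l(1+\pi|l|)^{1/4}|c_l|$. Apply Cauchy–Schwarz, and Parseval's identity for $p\circ\Lambda$ and its derivative. The bound on $F_0$ follows.

Next, let $h$ be a function of one coordinate, supported in $[-2B,2B]$, bounded by $\epsilon$, and $L$-Lipschitz with $L\ge\epsilon$. Split its Fourier integral at $|\omega|=L/\epsilon$. Cauchy–Schwarz and Plancherel's identity give
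$$\|h\|_*\le C\big[(L/\epsilon)^{3/4}\|h\|_2+(L/\epsilon)^{-1/4}\|h'\|_2\big]\le C\sqrt B\,\epsilon^{1/4}L^{3/4}.$$
For the first sum in $\Delta$, take $\epsilon=CKB\nu$ and $L=CKn^3$. For the second, take $\epsilon=n^{-17}$ and $L=Cn^3$. Both give $\tilde O(n^{-2})$. ∎

Let $j_*$ be the first index that maximizes $|u_j|$. Let $\Pi$ restrict $\hat h$ to the frequencies with $|\omega_{j_*}|\le n^2$. It is a contraction on $\mathcal A$.

**Lemma 6.** *There is $r=r_{u,z}\in\mathcal A$ with $\|r-1\|_*=\tilde O(n^{-2})$ and $r_{-u,-z}(-t)=r_{u,z}(t)$, such that*
$$\Pi\big[r\,(F_0+\Delta)^q\big]=\Pi\big[F_0^q\big]\qquad(0\le q\le B).$$

*Proof.* Let $v=\Lambda(n^3t_{j_*}/u_{j_*})$ and $e=\Delta/|u_{j_*}|$. Then $\|e\|_*=\tilde O(n^{-2})$. For a polynomial $p$, the nonzero frequencies of $p(v)$ have $|\omega_{j_*}|\ge\pi n^3/B>2n^2$. Also $v$ is uniform on $[0,1]$ over a period. Hence
$$\Pi[\alpha\,p(v)]=\alpha\int_0^1p\qquad\text{for all }\alpha\in\Pi\mathcal A. \tag{1}$$

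Let $P_0=1,P_1,\dots,P_B$ be the orthonormal Legendre polynomials on $[0,1]$. We look for $r=\sum_b\alpha_bP_b(v)$, with $\alpha_b\in\Pi\mathcal A$, that solves
$$\Pi\big[r\,P_l(v+e)\big]=\mathbb 1\{l=0\}\qquad(0\le l\le B). \tag{2}$$
For $e=0$, equation (1) shows that the left side is the identity map on $(\alpha_0,\dots,\alpha_B)$.

On $[0,1]$ we have $|P_l|\le\sqrt{2B+1}$, and by Markov's inequality each derivative costs a factor of at most $2B^2$. Taylor's formula and Lemma 5 give $\|P_b(v)\|_*\le\mathrm{poly}(B)$ and
$$\|P_l(v+e)-P_l(v)\|_*\le\mathrm{poly}(B)\big(\exp(2B^2\|e\|_*)-1\big)=\tilde O(n^{-2}).$$
So the linear map in (2) is within $\tilde O(n^{-2})$ of the identity. The Neumann series gives a unique solution, within $\tilde O(n^{-2})$ of $(1,0,\dots,0)$. The system is invariant under negating $(t,u,z)$, so uniqueness gives the symmetry.

By (1) and (2), $\Pi[r\,p(v+e)]=\Pi[p(v)]$ for every $p$ of degree at most $B$. The function $F_0-|u_{j_*}|v$ does not depend on $t_{j_*}$, so multiplication by it commutes with $\Pi$. The binomial theorem finishes the proof. ∎

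Set $r=1$ for atypical $(u,z)$. Let $\mathcal D'$ have density $r/Z$ relative to $\mathcal N(0,I_d)$, where $Z$ normalizes it. Since $\Pi r=1$, all frequencies of $r-1$ exceed $n^2$, and so $|Z-1|\le e^{-n^4/2}$.

The density is symmetric and equals $1\pm\tilde O(n^{-2})$ everywhere. For $\lambda=1-d^{-1/11}$ it therefore lies in $[\lambda,2-\lambda]$. Thus $\mathcal D'=(1-\lambda)\mathcal D_w+\lambda\mathcal N(0,I)$, with $\mathcal D_w$ as in Theorem 9.

### C.3 The Reduction

For $\omega\in\mathbb R^B$ and a phase $\varphi$, let $\mathcal P_{\omega,\varphi}$ be the law of $(x_1,\dots,x_B)$ whose density relative to the standard Gaussian is proportional to $1+\cos(\omega^\top t+\varphi)$.

**Lemma 7.** *Let $N=\mathrm{poly}(n)$, $\beta=n^{-20}N^{-9}$ and $n^2<|\omega|\le n^{20}N^8$. A procedure with polynomial expected running time turns planted CLWE samples into a sample within total variation $O(N^{-2})$ of $\mathcal P_{\omega,\varphi}$. It turns null samples into a standard Gaussian.*

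*Proof.* Add $M=\lceil|\omega|^2/n^2\rceil$ samples and multiply the vector part by $n$. In the planted case this gives $a\sim\mathcal N(0,Mn^2I)$ and $\theta=w^\top a+e\bmod2\pi$, where $\mathrm{Var}(e)=M\beta^2\le N^{-2}$.

Keep the result with probability $\exp\big(-\tfrac12|a|^2(|\omega|^{-2}-(Mn^2)^{-1})\big)$. The acceptance rate is at least $(1-1/M)^{n/2}\ge1/2$. Conditioned on acceptance, $g=a/|\omega|$ is standard Gaussian.

Next accept with probability $(1+\cos(\theta+\varphi))/2$. In the planted case, the density of $g$ is multiplied by a factor proportional to $1+e^{-M\beta^2/2}\cos(|\omega|w^\top g+\varphi)$. In the null case it is unchanged. Finally, draw standard Gaussian $x_1,\dots,x_B$ conditioned on $\sum_j\omega_jx_j=|\omega|g$. ∎

**Proof of Theorem 9.** Suppose that a learner exists. Let $N$ be its sample bound plus $n^6$.

*The density of a labelled sample.* Let $L(v)=\exp(y'v/\tau^2-v^2/(2\tau^2))$. Consider the event that $(u,z)$ is typical, $t\in[-B,B]^B$ and $|y'|\le B^5$. Its complement has negligible probability. On this event, the density of $(x,u,z,y')$ relative to $\mathcal N(0,I_d)\otimes\mathcal N(0,\tau^2)$ is $\Phi/Z$, where
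$$\Phi=r\,L(F_0+\Delta).$$

On the complex circle $|v|=B^3$ we have $|L(v)|\le5$. So the $q$-th Taylor coefficient of $L$ is at most $5B^{-3q}$ in absolute value. Lemmas 5 and 6 now give
$$\|\Phi-1\|_*+\|L(F_0)-1\|_*=O(1/B),\qquad \|\Pi[\Phi-L(F_0)]\|_*\le(C/B)^B .$$
The last quantity is negligible.

All nonzero frequencies of $L(F_0)$ have norm greater than $n^2$. Its constant coefficient is $c_0=\mathbb E\,L(\sum_{j\text{ long}}|u_j|U_j)$, where the $U_j$ are independent and uniform on $[0,1]$. Hence, up to a negligible uniform error,
$$\Phi(t)=c_0+\int\cos(\omega^\top t+\varphi)\,d\pi(\omega,\varphi).$$
Here $\pi$ is a positive measure supported on $|\omega|>n^2$, with $\int(1+|\omega|/n^{20})^{1/4}d\pi=O(1/B)$, and $c_0=1+O(1/B)$.

Discard the part of $\pi$ with $|\omega|>n^{20}N^8$, which has mass at most $N^{-2}$. The remaining mass $|\pi|$ is less than $c_0$. So a labelled sample is within total variation $O(N^{-2})$ of the following experiment.

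1. Draw standard Gaussian $(u,z)$, and let $y'=\sum_{j\text{ long}}|u_j|U_j+\xi$.
2. If $(u,z)$ is typical and $|y'|\le B^5$, then with probability $|\pi|/c_0$ draw $(\omega,\varphi)\sim\pi/|\pi|$.
3. Draw $x\sim\mathcal P_{\omega,\varphi}$ if a pair was drawn. Otherwise draw a standard Gaussian $x$.

*The distinguisher.* Generate $N$ samples in this way, using Lemma 7 for Step 3, and add back the linear term of the label. Run the learner. Clip its predictions and the labels to $[-n,n]$, and estimate its square loss on the last $n^6$ samples. Accept if the estimate is at most $\tau^2+2$.

In the planted case, the whole sample is within total variation $O(1/N)$ of real data. A successful learner has loss at most $\tau^2+1$, and clipping does not increase it. So we accept with probability at least $2/3-o(1)$.

In the null case, $x$ is independent of $(u,z,y')$. Given the input, the label has variance $\tau^2+\frac1{12}\sum_{j\text{ long}}u_j^2$. Clipping changes the mean of this by $o(1)$. So every hypothesis has loss at least $\tau^2+B/13$, and we accept with probability $o(1)$.

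Steps 1 and 2 depend neither on $w$ nor on the CLWE samples. By averaging, we may fix their $N$ outcomes so that the advantage is preserved, and hard-wire them. Cutting off the rejection sampling after polynomial time gives a polynomial-size distinguisher for CLWE, a contradiction. ∎

## D Tools

**Fact 1 (hypercontractivity, [OD14]).** A polynomial $p$ of degree $q$ in Gaussian variables satisfies $(\mathbb Ep^4)^{1/2}\le3^q\,\mathbb Ep^2$. For $q\le4$,
$$\Pr\big[|p-\mathbb Ep|>t\sqrt{\mathrm{Var}\,p}\big]\le C\exp(-ct^{2/q}).$$

**Fact 2 (Gaussian concentration).** Each of the events $\|H\|\le3$ and $|g|\le2\sqrt d$, for $g\sim\mathcal N(0,I_d)$, fails with probability at most $e^{-d/2}$. For $0<\theta<1$, $\Pr[|\chi_d^2/d-1|>\theta]\le2e^{-d\theta^2/8}$.

**Fact 3 ([SST06]).** For any fixed $Q_0$, $\Pr[\sigma_{\min}(Q_0+\rho H)\le t]\le Ctd/\rho$.

**Fact 4 (robust simultaneous diagonalization, [BCMV14]).** Let $a_i,w_i$ be the weights of an $R$-regular network. Given $\sum_ia_iw_i^{\otimes4}$ with entrywise error $1/\mathrm{poly}(d,R,1/\epsilon)$, a polynomial-time algorithm recovers every rank-one term to within $\epsilon$, with probability at least $0.99$. This is their theorem for third-order tensors, applied with the factors $w_i$, $w_i$ and $a_iw_i\otimes w_i$.
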